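# Lifting with locally independent currents accelerates short-range spin systems by at most a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted Markov chains with single-spin updates are studied for finite-state spins with bounded finite-range interactions, in any dimension and at any nonzero temperature. The number of replicas and the switching rule are arbitrary, provided that the replica label is independent of the spins in equilibrium. Each replica adds its own bounded combination of local currents to reversible rates that are bounded above and below. We assume that the currents are *locally independent*, a finite-size condition that excludes conservation laws. It is proved that every observable then moves at most diffusively, and that its integrated autocorrelation time agrees with that of the heat-bath dynamics up to a size-independent factor and a bounded number of sweeps. For two replicas with skew detailed balance, the slow eigenvalues are real and comparable, one by one, with the reversible ones. Local independence is verified for the Sakai–Hukushima skewness function of any nontrivial local extensive quantity, including in Potts models and spin glasses. These algorithms therefore cannot change a dynamical critical exponent at a nonzero critical temperature.

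## I. Introduction

Markov-chain Monte Carlo methods with local updates are the general-purpose tool for lattice spin systems. Their main weakness is slow relaxation near phase transitions and in glassy phases. At a critical point, a system of linear size $L$ needs about $L^z$ sweeps to relax. It has long been hoped that $z$ can be lowered by giving up the detailed balance condition (DBC).

A leading strategy is lifting [1,2], in which the state space is copied into replicas that push the system in different directions. Turitsyn, Chertkov and Vucelja [3] coupled two replicas by the skew detailed balance condition (SDBC) and reduced the critical slowing down of the mean-field Ising model. Bierkens and Roberts established the corresponding scaling limit [4]. Sakai and Hukushima [5] extended the construction to arbitrary discrete systems by means of a skewness function, and showed that it makes a random walk on a circle ballistic. They asked which skewness function is best for a given quantity, and what happens in Potts models and spin glasses.

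Experience with short-range models has been less encouraging. Two-replica schemes have been tried for Ising and Potts models [6–8], and Vucelja reported that no significantly faster lifting had been found for the two-dimensional Ising model [7]. Suwa's discrete event chain, which has two replicas per site, shortens the autocorrelation time of that model without an appreciable change of the exponent [9].

Existing theory does not decide whether a better design would succeed. Comparison theorems show that lifting cannot increase asymptotic variances by much [10,11]. The general lower bounds [2,12] leave room for a square-root speed-up. The bound $z\ge2$ for the Ising model [13] assumes the DBC. The sector condition [14] limits the gain to a constant when the probability flow consists of cycles of bounded length, but the flow in a single replica of a lifted chain need not consist of cycles at all.

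In this paper, we prove a constant-factor bound for finite-state spin systems with bounded finite-range interactions. The replicas may be arbitrarily many, and the switching between them may depend on the whole configuration. We require a stationary distribution of product form, nondegenerate single-spin rates, and biases built from locally independent currents. The last condition holds for the skewness function of Ref. [5] built from any nontrivial local extensive quantity. It also holds for Ising spins driven by arbitrary site-dependent fields in two or more dimensions. No decay of correlations and no knowledge of the slow modes is needed.

The proof modifies each slow observable slightly, so that all the currents simultaneously conserve it on local average. This is a corrector in the sense of homogenization [14]. The difficulty is that the number of constraints is proportional to the volume, while the cost must be independent of the volume.

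The paper is organized as follows. Section II fixes the model and the reversible dynamics, and Sec. III defines the lifted chains. In Sec. IV, the corrector is constructed. In Sec. V, it is used to evaluate autocorrelation times and eigenvalues. Section VI discusses the scope of the results. Three technical proofs are given in the appendices.

## II. Markov Chain with the Detailed Balance Condition

### A. Setup

The lattice is a cube of side $L$ in $\mathbb Z^d$, or the corresponding torus, with $N=L^d$ sites. Distances are taken in the maximum norm, and $B(x,r)$ is the closed ball. Each site carries a spin $\sigma_x$ with $q$ values. The target distribution $\pi$ is assumed to satisfy the following condition.

**(S)** The conditional distribution of $\sigma_x$ given the other spins depends only on the spins in $B(x,r)$, and it gives each value a probability of at least $1/K$.

This holds for every bounded finite-range Hamiltonian at nonzero temperature. Translation invariance is not assumed. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d,q,r,K$ and may change from line to line.

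Inner products, norms and adjoints refer to $L^2(\pi)$. A *fiber* of a set $A$ of sites consists of all configurations with given spins outside $A$, and it carries the conditional distribution. The average over fibers is denoted by $P_A$.

An operator is *attached to* $A$ if it acts within the fibers of $A$ by matrices that depend only on spins within distance $r$ of $A$. Its adjoint is then attached to $A$ as well. Two sets are *separated* if their distance exceeds $r$. Operators attached to separated sets commute, so inequalities between nonnegative operators attached to mutually separated sets may be multiplied.

### B. Heat-bath dynamics and its efficiency

We put

$$
Q_x=1-P_{\{x\}},\qquad H_A=\sum_{x\in A}Q_x,\qquad \mathcal E_A(f)=\langle f,H_Af\rangle ,
$$

and omit $A$ when it is the whole lattice. Each $Q_x$ is an orthogonal projection, and $-H$ generates the heat-bath dynamics with time measured in sweeps. By (S),

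$$
\|f-P_Af\|^2\le C_{|A|}\,\mathcal E_A(f), \tag{1}
$$

with a constant that also depends on the number of sites in $A$. This inequality holds on each fiber separately.

The eigenvalues of $H$ are $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$, and the relaxation time is $1/\lambda_1$. The integrated autocorrelation time of a nonconstant observable, centered so that its mean is zero, is

$$
\tau_f=\langle f,H^{-1}f\rangle/\|f\|^2 .
$$

The asymptotic variance of its time average is $2\tau_f\|f\|^2$.

## III. Lifted Markov Chain with Local Currents

### A. Local currents

We fix a family of *currents* $j_a$. Each has a position $x_a$ and a support $A_a=B(x_a,r)$, and at most $K$ currents share a position. The function $j_a(\sigma,\sigma')$ vanishes unless $\sigma$ and $\sigma'$ differ at exactly one site, which lies in $A_a$. For such pairs it depends only on the spins in $A_a$, and

$$
|j_a|\le K,\qquad \pi(\sigma)j_a(\sigma,\sigma')=-\pi(\sigma')j_a(\sigma',\sigma).
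$$

The associated drift and divergence are

$$
V_af(\sigma)=\sum_{\sigma'}j_a(\sigma,\sigma')[f(\sigma')-f(\sigma)],\qquad D_a(\sigma)=\sum_{\sigma'}j_a(\sigma,\sigma').
$$

Antisymmetry gives $V_a^*=-V_a-2D_a$. For every set $B\supset A_a$ we therefore have

$$
P_BD_a=0,\qquad P_BV_af=-2P_B(D_af). \tag{2}
$$

We also have $\|V_af\|^2\le C\mathcal E_{A_a}(f)$.

The currents are called *locally independent* if the following condition holds.

**(LI)** For every $a$ and all real coefficients $\xi_b$ with $\xi_a=1$, the maximum and the minimum of $\sum_b\xi_bD_b$ differ by at least $1/K$ on every fiber of $A_a$.

In words, the divergence of one current cannot be canceled by the divergences of the others. Only boundedly many spins and currents enter this condition.

### B. Extension of the state space

Let $v$ range over a finite set of replicas with probabilities $\nu_v>0$. A *lifted chain* is an irreducible continuous-time chain on the pairs $(\sigma,v)$ with stationary distribution $\pi(\sigma)\nu_v$ and two kinds of moves. At fixed $v$, a single spin changes with rate

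$$
s_v(\sigma,\sigma')+\sum_a\theta_a(v)\,j_a(\sigma,\sigma')\ \ge 0, \tag{3}
$$

where $s_v$ satisfies the DBC. At fixed $\sigma$, the replica is switched. The switching rates may be nonlocal and arbitrarily large. We consider two types of chains.

**(R) Random-site type.** We have $1/K\le s_v\le K$ for all single-spin changes, and $|\theta_a(v)|\le1$. The number of replicas is unrestricted.

**(E) Event-chain type.** There is one current $j_x$ at each site, and it changes only $\sigma_x$. The replicas are $v=(x,\varepsilon)$ with $\varepsilon=\pm$, and $\nu$ is uniform. Replica $(x,\varepsilon)$ changes only $\sigma_x$, with rate $N(s_x+\varepsilon j_x)$, where $s_x$ satisfies the DBC and $1/K\le s_x\le K$. Each switch $(x,\varepsilon)\to(y,\varepsilon)$ has rate at least $1/K$. Thus the active site is refreshed at a rate comparable to the update rate, or faster.

The algorithm of Refs. [3,5] is of type (R). If $T$ is a random-site Metropolis or heat-bath matrix, its two replicas use $T^{(\pm)}=(1\pm\Delta)T/2$ with an antisymmetric skewness function $\Delta$. Performing the steps at rate $N$ gives spin rates $s\pm j$ with $s=NT/2$ and $j=s\Delta$. All four flip probabilities of Ref. [5] are allowed.

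We write $-\tilde H$ for the generator of the lifted chain and $\tilde\tau_f$ for its integrated autocorrelation times. Its mixing time $\tilde t_{\rm mix}$ is the first time at which the distribution of the spins is within total variation $1/8$ of $\pi$ from every initial state.

### C. Choice of the currents

In cases (a) and (b) below, the lattice is divided into rectangular cells with sides between $\ell$ and $2\ell$. Here $\ell$ is a sufficiently large constant and $L\ge\ell$. The *cell currents* of a current $j$ are its restrictions to the spin changes in one cell. A replica may give each cell a different amplitude, and equal amplitudes recover $j$.

**Proposition 1.** *Assume (S). Condition (LI) holds in each of the following cases, after $r$ and $K$ are enlarged independently of $L$.*

*(a) The cell currents of*

$$
j(\sigma,\sigma')=s(\sigma,\sigma')\,\phi\big(F(\sigma')-F(\sigma)\big).
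$$

*Here $s$ is a finite-range reversible single-spin rate, bounded above and below. The function $\phi$ is bounded, odd and nondecreasing, with $\phi(u)>0$ for $u>0$. The quantity $F=\sum_xF_x$ is a sum of uniformly bounded finite-range terms. It is nontrivial in the sense that each spin can change $F$ by at least a fixed positive amount in some configuration.*

*(b) The cell currents of finitely many translation-invariant finite-range currents for a translation-invariant model on the torus, provided that no nonzero linear combination of them has identically vanishing total divergence.*

*(c) The single-site currents $j_x=-\sigma_xw(\sigma_xh_x)$ of the nearest-neighbor Ising model with couplings $J_{xy}=\pm1$ on a torus with $d\ge2$ and $L\ge5$. Here $h_x=\beta\sum_yJ_{xy}\sigma_y$ with $\beta>0$, and $w$ is any positive flip rate with $w(u)=e^{-2u}w(-u)$.*

The proof is given in Appendix A. Case (a) contains the hyperbolic-tangent skewness function of Ref. [5] and the sign function of Ref. [8], with $F$ the magnetization or the energy, for example. Case (c) allows each replica to apply its own fictitious field at every site. The Ising sampler of Ref. [9] in $d\ge2$, which includes a refresh of the active site, is of type (E) with currents as in (c).

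## IV. Correction of Slow Observables

The following proposition is the main step. It does not refer to the replicas.

**Proposition 2.** *Assume (S) and (LI). There are a radius $\rho\le C$ and a linear map $f\mapsto f'$ such that*

$$
\|f-f'\|^2+\mathcal E(f')\le C\,\mathcal E(f), \tag{4}
$$

$$
P_{B(x_a,\rho)}V_af'=0\qquad\text{for every }a. \tag{5}
$$

We construct $f'$ by applying finitely many layers of commuting block operators, an arrangement familiar from the detectability lemma [15]. The constants in Secs. IV A and IV B do not depend on the block size $m$.

### A. Correction in a single block

**Lemma 1.** *Let $m\ge5r$ and $B=B(z,4m)$. There are an operator $R_B=1-X_B$ attached to $B$ and numbers $\chi_a$, with $\chi_a=0$ whenever $|x_a-z|\le m$, such that*

$$
R_B^*D_a=\chi_aD_a\qquad\text{for every }a, \tag{6}
$$

$$
\|X_Bf\|^2\le C\mathcal E_B(f),\qquad \langle g,X_Bf\rangle^2\le C\mathcal E_B(g)\mathcal E_B(f), \tag{7}
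$$

$$
R_B^*R_B\le1+\zeta H_B,\qquad \zeta=Ce^{-cm}. \tag{8}
$$

The proof is given in Appendix B. By Eq. (6), the block imposes the constraints near its center and merely rescales the other divergences. By Eq. (8), it is very nearly a contraction.

### B. Layers of blocks

Choose a maximal set of centers $z$ at mutual distances greater than $m$. The balls $B(z,m)$ cover the lattice, and a ball of radius $9m$ contains at most $n=19^d$ centers. Greedy coloring therefore divides the blocks $B(z,4m)$ into $n$ layers, each consisting of mutually separated blocks. Define

$$
\mathcal R_k=\prod_{B\in\text{layer }k}R_B,\qquad W_k=\prod_{B\in\text{layer }k}(1+\zeta H_B).
$$

Let $f_0$ be the projection of $f$ onto the eigenspaces of $H$ with eigenvalues at most $1$. Then $\|f-f_0\|^2\le\mathcal E(f)$ and $\mathcal E(f_0)\le\mathcal E(f)$. We set

$$
f_k=\mathcal R_kf_{k-1},\qquad f'=f_n,\qquad \rho=10mn .
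$$

To prove Eq. (5), suppose that $g$ does not depend on the spins in $B(x_a,\rho')$, where $\rho'\ge10m$. Apply $\mathcal R_k^*$ to $D_ag$, beginning with the blocks contained in $B(x_a,\rho')$. The function $g$ is constant on their fibers, so by Eq. (6) they multiply $D_ag$ by a number.

Every other block is at distance greater than $\rho'-8m$ from $x_a$. The function $D_a$ is constant on its fibers, so the block acts on $g$ alone. Hence

$$
\mathcal R_k^*(D_ag)=\chi\,D_a\,g_1,
$$

where $\chi$ is a number and $g_1$ does not depend on the spins in $B(x_a,\rho'-9m)$.

Starting from $\rho'=\rho$, this step can be repeated through all $n$ layers. Some layer has a center within distance $m$ of $x_a$, and there $\chi=0$. Thus $\langle D_ag,f'\rangle=0$ for every $g$ that is independent of the spins in $B(x_a,\rho)$. By Eq. (2), this is Eq. (5).

### C. Cost of the correction

Equation (8) alone would allow the norm of a layer to grow exponentially with $N$. The next lemma, proved in Appendix C, excludes such growth on $f_0$.

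**Lemma 2.** *If $m$ is a sufficiently large constant, then for $0\le k\le n$ and $1\le l\le n$,*

$$
\langle f_k,W_lf_k\rangle\le\|f_0\|^2+\mathcal E(f_0). \tag{9}
$$

We now fix such an $m$, so that $\zeta$ and $\rho$ are constants. We show by induction on $k$ that

$$
\langle f_0,f_k\rangle\ge\|f_0\|^2-C\mathcal E(f_0). \tag{10}
$$

This is trivial for $k=0$. Whenever it holds, Eq. (9) gives

$$
\|f_k-f_0\|^2+\langle f_k,(W_l-1)f_k\rangle\le C\mathcal E(f_0)\qquad\text{for all }l. \tag{11}
$$

Enumerate the blocks of layer $k+1$ as $B_1,B_2,\ldots$, and put $g_i=R_{B_{i-1}}\cdots R_{B_1}f_k$. Then $f_k-f_{k+1}=\sum_iX_{B_i}g_i$. By Eq. (8) and a telescoping sum,

$$
\sum_i\mathcal E_{B_i}(g_i)\le\sum_i\Big\langle f_k,H_{B_i}\prod_{i'<i}(1+\zeta H_{B_{i'}})f_k\Big\rangle=\frac1\zeta\langle f_k,(W_{k+1}-1)f_k\rangle .
$$

The right-hand side is at most $C\mathcal E(f_0)$. Equation (7) and the Cauchy–Schwarz inequality now give $|\langle f_0,f_k-f_{k+1}\rangle|\le C\mathcal E(f_0)$, which completes the induction.

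Since the blocks cover the lattice, $\zeta H\le\sum_l(W_l-1)$. Equation (11) with $k=n$ therefore implies Eq. (4), and Proposition 2 is proved. ∎

## V. Performance Evaluation

### A. Diffusive motion and asymptotic variance

**Theorem 1.** *Assume (S) and (LI), and let the lifted chain be of type (R) or (E). For every nonconstant observable $f$ of the spins and every $t\ge0$, the stationary lifted chain satisfies*

$$
\mathbb E\big[(f(\sigma_t)-f(\sigma_0))^2\big]\le C(1+t)\,\mathcal E(f), \tag{12}
$$

$$
C^{-1}\tilde\tau_f\le\tau_f\le C(1+\tilde\tau_f). \tag{13}
$$

*Moreover, $1/\lambda_1\le C(1+\tilde t_{\rm mix})$. The constant depends only on $d,q,r,K$.*

*Proof.* Let $U=(U_v)$ be a function on the extended space. Its Dirichlet form $\tilde{\mathcal E}(U)=\langle U,\tilde HU\rangle$ is half the sum, over all moves, of the stationary flow times the squared increment. The currents cancel in this sum. Put

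$$
\bar U=\sum_v\nu_vU_v,\qquad u_a=\sum_v\nu_v\theta_a(v)U_v .
$$

We claim that

$$
\mathcal E(\bar U)+\sum_a\mathcal E_{B(x_a,\rho)}(u_a)\le C\tilde{\mathcal E}(U). \tag{14}
$$

For type (R), this follows from convexity and $\tilde{\mathcal E}(U)\ge c\sum_v\nu_v\mathcal E(U_v)$.

For type (E), we have $u_x=(U_{x,+}-U_{x,-})/2$. With $\bar U_\varepsilon=N^{-1}\sum_xU_{x,\varepsilon}$, the spin moves and the refresh give

$$
\tilde{\mathcal E}(U)\ge c\sum_{x,\varepsilon}\big(\|Q_xU_{x,\varepsilon}\|^2+\|U_{x,\varepsilon}-\bar U_\varepsilon\|^2\big).
$$

Equation (14) follows by applying $\|Q_yg\|\le\|Q_yU_{y,\varepsilon}\|+\|g-U_{y,\varepsilon}\|$ to $g=\bar U_\varepsilon$ and to $g=U_{x,\varepsilon}$.

By Eq. (5), we may replace $u_a$ by $u_a-P_{B(x_a,\rho)}u_a$ in $\langle u_a,V_af'\rangle$. Equations (1), (4) and (14) then yield

$$
\Big|\sum_a\langle u_a,V_af'\rangle\Big|\le C\sum_a\sqrt{\mathcal E_{B(x_a,\rho)}(u_a)\,\mathcal E_{A_a}(f')}\le C\sqrt{\tilde{\mathcal E}(U)\mathcal E(f)} . \tag{15}
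$$

Regard $f'$ as a function on the extended space. Switching does not change it, and time reversal changes the sign of the currents in Eq. (3). The sum in Eq. (15) is therefore $\frac12\langle U,(\tilde H^*-\tilde H)f'\rangle$. The symmetric part of $\tilde H$ is controlled by the Cauchy–Schwarz inequality and $\tilde{\mathcal E}(f')\le C\mathcal E(f')$. We obtain

$$
|\langle U,\tilde Hf'\rangle|+|\langle U,\tilde H^*f'\rangle|\le C\sqrt{\tilde{\mathcal E}(U)\mathcal E(f)} . \tag{16}
$$

To prove Eq. (12), let $U(t)=e^{-t\tilde H^*}f'$ and $y(t)=\langle f',f'-U(t)\rangle$. Then

$$
y(t)=\int_0^t\langle U(u),\tilde Hf'\rangle\,du,\qquad \int_0^t\tilde{\mathcal E}(U(u))\,du=\frac{\|f'\|^2-\|U(t)\|^2}2\le y(t).
$$

Equation (16) gives $y(t)^2\le Ct\,\mathcal E(f)\,y(t)$. The mean-square displacement of $f'$ equals $2y(t)$, so it is at most $Ct\,\mathcal E(f)$. Together with $\|f-f'\|^2\le C\mathcal E(f)$, this proves Eq. (12).

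To prove Eq. (13), let $h$ have mean zero and norm one, and solve $Hf=h$ and $\tilde HU=h$. Then $\tau_h=\mathcal E(f)$ and $\tilde\tau_h=\tilde{\mathcal E}(U)$. Equations (4) and (16) give

$$
\tau_h=\langle h,f-f'\rangle+\langle U,\tilde H^*f'\rangle\le C\sqrt{\tau_h}\,\big(1+\sqrt{\tilde\tau_h}\big).
$$

Conversely, Eq. (14) gives $\tilde\tau_h=\langle Hf,\bar U\rangle\le C\sqrt{\tau_h\tilde\tau_h}$. This second direction is the familiar one [10,11].

Finally, let $M_t$ be the transition matrix of the spins over time $t$ when the initial replica is drawn from $\nu$. It preserves $\pi$. Let $\Pi$ be the projection onto constants. At $t=\tilde t_{\rm mix}$, the operator $M_t-\Pi$ has norm at most $1/4$ on $L^\infty$ and at most $2$ on $L^1(\pi)$. By interpolation, its norm on $L^2(\pi)$ is at most $1/\sqrt2$. Applying Eq. (12) to a normalized eigenfunction for $\lambda_1$ gives $2-\sqrt2\le C(1+\tilde t_{\rm mix})\lambda_1$. ∎

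### B. Eigenvalues under the skew detailed balance condition

For an irreversible chain, autocorrelation times do not determine the eigenvalues, so these need a separate argument.

**Theorem 2.** *Assume (S) and (LI) for a nonempty family of currents. Consider a chain of type (R) with two equally weighted replicas and spin rates $s\pm\sum_aj_a$. There are constants $c_0$ and $C_0$, independent of $L$ and of the flip rates, with the following properties.*

*(i) Every eigenvalue of $\tilde H$ with real part below $c_0$ is real and has no nontrivial Jordan block.*

*(ii) List these eigenvalues with multiplicity as $0=\tilde\lambda_0<\tilde\lambda_1\le\cdots$. If $C_0\lambda_k<c_0$, then $\tilde\lambda_k$ exists and*

$$
C_0^{-1}\lambda_k\le\tilde\lambda_k\le C_0\lambda_k .
$$

*Proof.* Put $V=\sum_aV_a$ and $D=\sum_aD_a$, and let $-H_s$ be the generator with rates $s$. Stationarity forces the flip rates to be $\Lambda^{(\pm)}=\Gamma\mp D$ for some function $\Gamma\ge|D|$. On functions $f+\varepsilon g$, written as pairs $(f,g)$, we have

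$$
\tilde H=\begin{pmatrix}H_s&V^*\\-V&M\end{pmatrix},\qquad M=H_s+2\Gamma .
$$

We first bound $M$ from below. Fix one support $A=A_a$. By (LI), $|D|\ge1/(2K)$ somewhere on each fiber of $A$, so $P_A\min(\Gamma,1)\ge c$. Hence

$$
c\|P_Ag\|^2\le2\langle g,\Gamma g\rangle+2\|g-P_Ag\|^2 .
$$

With Eq. (1), this shows that $M\ge2c_0$ for a constant $c_0>0$.

An eigenvector $(f,g)$ with eigenvalue $\lambda$ satisfies

$$
\langle f,H_sf\rangle+\langle g,Mg\rangle=\lambda\|f\|^2+\bar\lambda\|g\|^2 .
$$

If $\operatorname{Re}\lambda<c_0$, the real part of this identity gives $\|g\|<\|f\|$. The imaginary part then gives $\operatorname{Im}\lambda=0$. The operator $\tilde H$ is symmetric for the indefinite form $\|f\|^2-\|g\|^2$, a structure also used in Ref. [10]. An eigenvector in the range of $\tilde H-\lambda$ would be null for this form, which is impossible. This proves (i).

For real $\lambda<c_0$, consider the Schur complement

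$$
S(\lambda)=H_s-\lambda+V^*(M-\lambda)^{-1}V .
$$

Its kernel corresponds to the eigenspace of $\tilde H$ through $g=(M-\lambda)^{-1}Vf$. For nonzero $f$ in this kernel,

$$
\Big\langle f,\frac{dS}{d\lambda}f\Big\rangle=\|g\|^2-\|f\|^2<0 .
$$

Thus the eigenvalues of the symmetric operator $S(\lambda)$ cross zero only downward. Since $S(\lambda)>0$ for $\lambda<0$, the number of eigenvalues of $\tilde H$ below $\lambda$ equals the number of negative eigenvalues of $S(\lambda)$. The bound $S(\lambda)\ge cH-\lambda$ gives the lower estimate in (ii).

For the upper estimate, take $f$ in the span of the first $k+1$ eigenfunctions of $H$. If $\lambda_k$ is small enough, Eq. (4) gives $\|f'\|\ge\|f\|/2$. As in Eq. (15), we have $\langle g,Vf'\rangle^2\le C\mathcal E(f)\langle g,Mg\rangle$ for all $g$. For $0\le\lambda<c_0$ we also have $M-\lambda\ge M/2$, and so

$$
\langle f',S(\lambda)f'\rangle\le(C\lambda_k-\lambda/4)\|f\|^2 .
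$$

For $\lambda>4C\lambda_k$, this is negative on a space of dimension $k+1$. This proves (ii). ∎

On the circle, the best relaxation time is attained where two eigenvalues merge into a Jordan block and become complex [5]. Under the assumptions of Theorem 2, this never happens in the slow part of the spectrum.

### C. Dynamical critical exponent

Near a transition at nonzero temperature, $r$ and $K$ remain bounded. Theorem 1 then shows that every diverging autocorrelation time has the same exponent in the lifted chain as in the heat-bath dynamics. For two replicas, Theorem 2 gives the same conclusion for the relaxation time. With Proposition 1(a), this covers Potts models and, sample by sample, spin glasses with bounded couplings.

For the ferromagnetic Ising model on a torus of odd side with $d\ge2$, Masaoka, Soejima and Watanabe proved that $\lambda_1\le C(\log L)^2/L^2$ for $\beta\ge\beta_c$ and large $L$ [13]. Every lifted chain covered by Theorem 1 therefore satisfies

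$$
\tilde t_{\rm mix}\ge\frac{cL^2}{(\log L)^2},\qquad \max_f\tilde\tau_f\ge\frac{cL^2}{(\log L)^2}
$$

at the critical point, for large odd $L$. The bound $z\ge2$ thus extends to these irreversible algorithms.

## VI. Summary and Discussion

For spin systems satisfying (S), lifting with locally independent currents changes the slow dynamics by at most a constant factor. This holds for every observable and, for random-site updates, for any number of replicas. It answers the questions of Ref. [5] at the level of exponents for skewness functions built from local extensive quantities. The constant obtained here is very large, so the theorems do not exclude gains that matter in practice.

For two replicas on the torus, with a translation-invariant model and a translation-invariant finite-range skewness function, Proposition 1(b) gives a simple alternative. Either the gain is bounded, or $D\equiv0$ and each replica already preserves $\pi$ by itself. The random walk on a circle has $D\equiv0$. Currents with this property also exist in some spin models [16], and we make no claim about them in general. Individual currents with $D_a\equiv0$ may, however, be added to the family in Theorem 1, since Eq. (5) is then automatic.

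Our results do not cover nonlocal skewness functions, continuous or unbounded spins, hard constraints, dynamics that conserve the magnetization, generalized ensembles, or the zero-temperature limit. They also do not cover stationary distributions that correlate the replica with the spins. The mean-field speed-up [3,4] shows that some restriction on the interaction range is necessary. A lifted algorithm that lowers $z$ must give up at least one of the assumptions of Theorem 1.

## Appendix A: Verification of local independence

Let $r_0$ bound the range of the interactions and of all single-site rates, currents and changes of $F$. Write $D_x$ for the part of the divergence due to changes of $\sigma_x$. Let $A$ be a cell, and let $A^\circ$ be the cell with a boundary layer of width $r_0$ removed.

The divergences of the other cells do not depend on the spins in $A^\circ$. In cases (a) and (b), it is therefore enough to bound from below the oscillation of the contribution of $A$ on each fiber of $A^\circ$.

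*Case (a).* Let $\pi_0$ be the conditional distribution on the fiber, and let $\pi_1\propto e^F\pi_0$. For $x\in A^\circ$, antisymmetry gives $\pi_0(D_x)=0$ and

$$
\pi_1(D_x)=-\frac12\sum\pi_1(\sigma)s(\sigma,\sigma')\,\phi(u)(e^u-1),\qquad u=F(\sigma')-F(\sigma),
$$

where the sum runs over changes of $\sigma_x$. Every summand is nonnegative.

If $B(x,r_0)\subset A^\circ$, every pattern in this ball has $\pi_1$-probability bounded below independently of $\ell$. In one such pattern, $|u|$ is bounded below. Hence $\pi_1(D_x)\le-c$ for these sites. The cell has only $O(\ell^{d-1})$ other sites, so

$$
(\pi_0-\pi_1)\Big(\sum_{x\in A}D_x\Big)\ge c\ell^d-C\ell^{d-1}.
$$

These constants depend on the data in (a) but not on $\ell$. For large $\ell$, the oscillation is at least $1$.

*Case (b).* Let $D_\xi$ be the total divergence of the combination with coefficient vector $\xi$. The change of $D_\xi$ under a single-spin change depends only on the spins within distance $2r_0$.

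If all such changes vanish, then $D_\xi$ is constant. Its mean is zero, so $D_\xi\equiv0$ and $\xi=0$. By compactness, for every $\xi$ some local pattern produces a change of at least $c|\xi|$. For large $\ell$, this pattern can be placed at the center of $A^\circ$, which proves (LI).

*Case (c).* Here $D_y=-\sigma_yw(\sigma_yh_y)$, and only $D_x$ depends on both $\sigma_{x+e_1}$ and $\sigma_{x-e_1}$. The mixed second difference of $\sum_y\xi_yD_y$ in these two spins is

$$
\pm\xi_x\,[w(u+2\beta)-2w(u)+w(u-2\beta)].
$$

Since $d\ge2$, the other neighbors can be chosen to give $u=0$ or $u=\pm2\beta$.

If all three brackets vanished, $w$ would be affine on $\{0,\pm2\beta,\pm4\beta\}$. The DBC reads

$$
\tanh u=\frac{w(-u)-w(u)}{w(-u)+w(u)},
$$

so this would give $\tanh4\beta=2\tanh2\beta$, which is false. One bracket is therefore nonzero, and (LI) follows. ∎

## Appendix B: Construction of the block operator

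In this appendix, we prove Lemma 1. All constants are independent of $m$.

*Dual functions.* On each fiber of $A_a$, take the component of $D_a$ orthogonal to the constants and to all $D_b$ with $b\ne a$. By (LI) and (S), its norm is at least $c$. Dividing it by its squared norm defines a function $\psi_a$ of the spins in $B(x_a,3r)$ with

$$
P_{A_a}\psi_a=0,\qquad P_{A_a}(\psi_aD_b)=\delta_{ab},\qquad P_{A_a}(\psi_a^2)\le C. \tag{B1}
$$

From now on we work on one fiber of $B$, with its conditional inner product. Averaging the resulting inequalities over fibers gives the lemma. Define

$$
I=\{a:|x_a-z|\le3m\},\qquad I'=\{b:3m<|x_b-z|\le3m+2r\}.
$$

Let $(\varphi_a)$ be either of the families $(D_a)$ and $(\psi_a)$, with $a\in I\cup I'$. These are functions of the spins in $B$. They satisfy $P_{A_a}\varphi_a=0$, so they are orthogonal when their positions are more than $4r$ apart. Using Eq. (1) as well, we obtain

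$$
\Big\|\sum_a\xi_a\varphi_a\Big\|\le C|\xi|,\qquad \sum_a\langle\varphi_a,f\rangle^2\le C\mathcal E_B(f), \tag{B2}
$$

where $|\xi|$ is the Euclidean norm.

Let $\mathsf D\xi=\sum_{a\in I}\xi_aD_a$, and let $G=\mathsf D^*\mathsf D$ be the Gram matrix. Since $|\xi|^2=\langle\mathsf D\xi,\sum_a\xi_a\psi_a\rangle$, Eq. (B2) gives $c\le G\le C$. Moreover, $\langle D_a,D_b\rangle=0$ whenever $a\in I$ and $|x_a-x_b|>2r$.

*The cutoff.* For a small constant $\eta\le1/r$, put

$$
\vartheta_a=\frac\pi2\,e^{-\eta\max(|x_a-z|-m,\,0)}\quad\text{if }|x_a-z|\le2m,
$$

and $\vartheta_a=0$ otherwise. Let $\chi_a=\cos\vartheta_a$ and $\bar\chi_a=\sin\vartheta_a$, also regarded as diagonal matrices. As in the IMS localization formula [17],

$$
(G-\chi G\chi-\bar\chi G\bar\chi)_{ab}=G_{ab}\,[1-\cos(\vartheta_a-\vartheta_b)].
$$

For $|x_a-x_b|\le2r$, we have $|\vartheta_a-\vartheta_b|\le C\eta\vartheta_a+Ce^{-\eta m}$. Therefore

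$$
\xi^\top(G-\chi G\chi)\xi\ge\sum_a\big[(c-C\eta^2)\vartheta_a^2-Ce^{-2\eta m}\big]\xi_a^2 .
$$

Fixing $\eta$ small enough, we conclude that

$$
\chi G\chi\le(1+Ce^{-cm})\,G. \tag{B3}
$$

*The interior operator.* Define

$$
X_0=\mathsf DG^{-1}(1-\chi)\mathsf D^*,\qquad R_0=1-X_0 .
$$

Then $R_0^*\mathsf D=\mathsf D\chi$. The operator $R_0$ preserves the range of $\mathsf D$ and is the identity on its orthogonal complement. By Eq. (B3), its squared norm on the range is at most $1+Ce^{-cm}$. The projection of $f$ onto the range has squared norm at most $C|\mathsf D^*f|^2\le C\mathcal E_B(f)$. Hence

$$
\|R_0f\|^2\le\|f\|^2+Ce^{-cm}\mathcal E_B(f). \tag{B4}
$$

*The boundary defect.* The operator $R_0$ satisfies Eq. (6) for every index outside $I'$. For $b\in I'$, the defect is

$$
e_b(f)=\langle D_b,X_0f\rangle=\sum_{a\in I}\langle D_b,D_a\rangle\,[G^{-1}(1-\chi)\mathsf D^*f]_a .
$$

Only indices with $|x_a-z|>3m-2r$ contribute, whereas $1-\chi$ is supported within distance $2m$ of $z$.

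We use the exponential decay of the inverse of a band matrix [18]. In the expansion $G^{-1}=\|G\|^{-1}\sum_k(1-G/\|G\|)^k$, the $k$th power has norm at most $(1-c)^k$ and range at most $2rk$. Consequently,

$$
|e(f)|\le Ce^{-cm}\sqrt{\mathcal E_B(f)} . \tag{B5}
$$

*The block operator.* Set

$$
Zf=\sum_{b\in I'}e_b(f)\psi_b,\qquad R_B=R_0+Z .
$$

By Eq. (B1), the term $Z$ removes the defects and affects no other index. Thus Eq. (6) holds for all $a$. Equation (7) follows from Eqs. (B2) and (B5).

Since $Zf$ is orthogonal to the range of $\mathsf D$,

$$
\|R_Bf\|^2=\|R_0f\|^2+2\langle f,Zf\rangle+\|Zf\|^2 .
$$

Equations (B2), (B4) and (B5) now give Eq. (8). The construction depends on the spins outside $B$ only through the conditional distribution, so $R_B$ is attached to $B$. ∎

## Appendix C: Exponential moments of the layers

In this appendix, we prove Lemma 2. The constants are again independent of $m$.

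*An exponential comparison.* We first show that there is a constant $\gamma_*>0$ such that, for every set $A$,

$$
e^{\gamma H_A}\le e^{2\gamma H}\qquad(0\le\gamma\le\gamma_*). \tag{C1}
$$

The commutator expansion below is standard for quantum spin systems; see Ref. [19]. We have

$$
e^{uH_A}He^{-uH_A}-H=\sum_{k\ge1}\frac{u^k}{k!}\sum_{x_0}\sum_{x_1,\ldots,x_k\in A}[Q_{x_k},\ldots,[Q_{x_1},Q_{x_0}]\ldots].
$$

A term vanishes unless each $x_i$ is within distance $r$ of an earlier site. For given $x_0$, this leaves at most $k!\,(2r+1)^{dk}$ sequences.

Each nested commutator is a signed sum of $2^k$ products of projections. If a product begins with $Q_y$ and ends with $Q_{y'}$, its quadratic form at $g$ has absolute value at most

$$
\|Q_yg\|\,\|Q_{y'}g\|\le\mathcal E_{B(x_0,kr)}(g).
$$

The quadratic form of the whole series is therefore bounded in absolute value by

$$
\sum_{k\ge1}\big[2u(2r+1)^d\big]^k(2kr+1)^d\,\mathcal E(g)\le\tfrac12\mathcal E(g)
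$$

for small $u$. For $g_u=e^{uH_A}e^{-2uH}g$, it follows that

$$
\frac12\frac d{du}\|g_u\|^2=\mathcal E_A(g_u)-2\langle g_u,e^{uH_A}He^{-uH_A}g_u\rangle\le0 .
$$

Thus $\|e^{uH_A}e^{-2uH}\|\le1$, which is Eq. (C1) with $\gamma=2u$.

*Classes of weights.* Put $\gamma_i=(C_1m^{3d})^i\zeta$ for $0\le i\le n$, where $C_1$ is a sufficiently large constant. Since $\zeta$ decays exponentially in $m$, we can choose $m$ so that $\gamma_n\le\min(\gamma_*,1/4)$.

Let $\mathcal W_i$ be the convex hull of the operators $\prod_{A\in\mathcal S}(1+\gamma_iH_A)$. Here $\mathcal S$ runs over families of mutually separated sets of diameter at most $(8+18i)m$. We claim that for $i<n$, every layer $k$ and every $W\in\mathcal W_i$, there is $W'\in\mathcal W_{i+1}$ with

$$
\mathcal R_k^*W\mathcal R_k\le W'. \tag{C2}
$$

It suffices to treat a single family $\mathcal S$. Divide it into $p\le Cm^d$ subfamilies, within each of which the sets are more than $20m$ apart. The inequality of arithmetic and geometric means for commuting operators bounds $W$ by the average, over subfamilies, of

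$$
\prod_A(1+\gamma_iH_A)^p\le\prod_A(1+2p\gamma_iH_A).
$$

Here we used $p\gamma_i\|H_A\|\le Cm^{2d}\gamma_i\le1$.

Fix one subfamily. For each of its sets $A$, let $A^+$ be the union of $A$ and the blocks of layer $k$ that are not separated from $A$. Let $Y_A$ be the product of the operators $R_B$ of these blocks. The diameter of $A^+$ exceeds that of $A$ by at most $18m$. The sets $A^+$ and the remaining blocks of the layer are mutually separated.

Since $\zeta|A^+|\le1$, Eq. (8) gives

$$
Y_A^*Y_A\le1+2\zeta H_{A^+}\le3,
$$

and the same bound holds for partial products. A telescoping sum and Eq. (7) then give $\|(Y_A-1)g\|^2\le Cm^d\mathcal E_{A^+}(g)$. Since $\|H_A\|\le Cm^d$, we obtain $Y_A^*H_AY_A\le Cm^{2d}H_{A^+}$. Therefore

$$
Y_A^*(1+2p\gamma_iH_A)Y_A\le1+Cm^{3d}\gamma_iH_{A^+}\le1+\gamma_{i+1}H_{A^+}.
$$

Each remaining block satisfies $R_B^*R_B\le1+\gamma_{i+1}H_B$. Multiplying these inequalities and averaging over subfamilies proves Eq. (C2).

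*Conclusion.* Each $W_l$ belongs to $\mathcal W_0$. By $1+x\le e^x$ and Eq. (C1), every element of every $\mathcal W_i$ is at most $e^{2\gamma_nH}$. Applying Eq. (C2) $k$ times, we find

$$
\langle f_k,W_lf_k\rangle\le\langle f_0,e^{2\gamma_nH}f_0\rangle\le\|f_0\|^2+\mathcal E(f_0),
$$

because $e^{x/2}\le1+x$ on $[0,1]$. This is Eq. (9). ∎

## References

[1] P. Diaconis, S. Holmes, and R. M. Neal, Ann. Appl. Probab. **10**, 726 (2000).

[2] F. Chen, L. Lovász, and I. Pak, in *Proc. 31st ACM Symposium on Theory of Computing* (1999), p. 275.

[3] K. S. Turitsyn, M. Chertkov, and M. Vucelja, Physica D **240**, 410 (2011).

[4] J. Bierkens and G. Roberts, Ann. Appl. Probab. **27**, 846 (2017).

[5] Y. Sakai and K. Hukushima, Phys. Rev. E **93**, 043318 (2016).

[6] H. C. M. Fernandes and M. Weigel, Comput. Phys. Commun. **182**, 1856 (2011).

[7] M. Vucelja, Am. J. Phys. **84**, 958 (2016).

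[8] F. Faizi, G. Deligiannidis, and E. Rosta, arXiv:1911.00883.

[9] H. Suwa, arXiv:2611.41876.

[10] C. Andrieu and S. Livingstone, Ann. Statist. **49**, 1958 (2021).

[11] P. Gagnon and F. Maire, arXiv:2405.15952.

[12] A. Eberle and F. Lörler, arXiv:2402.05041; arXiv:2607.10801.

[13] R. Masaoka, T. Soejima, and H. Watanabe, arXiv:2502.09908.

[14] T. Komorowski, C. Landim, and S. Olla, *Fluctuations in Markov Processes* (Springer, 2012).

[15] D. Aharonov, I. Arad, Z. Landau, and U. Vazirani, in *Proc. 41st ACM Symposium on Theory of Computing* (2009), p. 417.

[16] H. Künsch, Z. Wahrsch. Verw. Gebiete **66**, 407 (1984).

[17] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, *Schrödinger Operators* (Springer, 1987).

[18] S. Demko, W. F. Moss, and P. W. Smith, Math. Comp. **43**, 491 (1984).

[19] I. Arad, T. Kuwahara, and Z. Landau, J. Stat. Mech. (2016) 033301.
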